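# A Square-Root Limit on Selective Tests along the Fused Lasso Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many changepoints of the one-dimensional fused lasso can be confirmed by tests that are valid given the ordered signed entries of the path. The errors are independent Gaussian with known variance, the level is $\alpha\le 1/2$, and $S\le n$ is the Euclidean norm of the centered mean in noise units. For every such mean and every valid family of tests, the power in excess of $\alpha$, summed over all $n-1$ steps, is $O(S\sqrt{\log n}+\log^2 n)$. For exact tests, the first term can be divided by $\sqrt{\log(1/\alpha)}$. The three-knot spacing test, shown to be exact by Tasaka and Suzuki (2025), attains this order on sawtooth signals when $n^{9/20}\le S\le n/\sqrt{\log n}$ and $\alpha\ge n^{-2}$. In particular, with a Bonferroni correction and $S$ of order $\sqrt n$, exact tests confirm at best order $\sqrt n$ changepoints, whereas an unconditional threshold can confirm order $n/\log n$.

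## 1 Introduction

A selective test obtains its validity by treating part of the data as already spent. For the one-dimensional fused lasso, a natural choice for that part is the record of the solution path: which changepoints have entered, with which signs, and in which order. Tasaka and Suzuki (2025) showed that this choice leads to a very simple test. Given the first $k$ signed entries and the data orthogonal to the tested contrast, the knot $\lambda_k$ is a normal variable confined to $[\lambda_{k+1},\lambda_{k-1}]$. Three consecutive knots therefore give an exact $p$-value.

The same fact points to a difficulty. When there are many changepoints, the knots crowd together, and a variable confined to a short interval says little about its mean. One might hope to do better with another test, such as one that does not condition on the orthogonal component, or with a signal whose knots are favorably spaced. This paper shows how little can be gained in either way.

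We assume independent Gaussian errors with known variance $\sigma^2$, a level $\alpha\le1/2$, and $S:=\|\mu-\bar\mu 1^n\|_2/\sigma\le n$. The *gain* of a family of tests is its power in excess of $\alpha$, summed over the steps at which the alternative is true. We prove the following.

1. Every family that is valid given the signed entries has gain $O(S\sqrt{\log n}+\log^2n)$. Every exact family has gain $O(S\sqrt{\log n/\log(1/\alpha)}+\log^2n)$. No structure is assumed on $\mu$, and the tests may be tailored to $\mu$ (Theorem 1).
2. At each individual mean, no valid family improves on the spacing test by more than a factor $O(1/\alpha)$ and an additive term $O(\log^2n)$ (Theorem 2).
3. Retesting all changepoints at a later prespecified step, given the signed entries up to that step, meets a similar limit. For bounded means it is $O(\sqrt n\log^{3/4}n)$ (Theorem 3).
4. The spacing test attains the bound for exact families when $n^{9/20}\le S\le n/\sqrt{\log n}$ and $\alpha\ge n^{-2}$. In this range of $S$, the bound for valid families is therefore also sharp at each fixed level (Theorem 4).

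The upper bounds come from pairing each alternative with a null mean whose likelihood ratio depends on the data only through one gap between knots. Power at a step then requires a large relative gap or a large share of the signal energy. The relative gaps telescope, and the energies sum to $S^2$.

### 1.1 Related work

The spacing test is due to Tibshirani et al. (2016), and Hyun et al. (2018) developed exact inference along the generalized lasso path. Azaïs et al. (2018) studied the power of the spacing test at the first step. Azaïs and De Castro (2022) obtained the joint law of the knots of least angle regression (LARS) under an irrepresentable condition and compared tests built from three knots. Fithian et al. (2014) proved that truncated Gaussian tests are optimal among unbiased selective tests. Our comparison includes biased and conservative tests.

It is well known that conditioning costs power. Fithian et al. (2014, 2015) pointed out the harm done by near ties. Kivaranovic and Leeb (2021) showed that polyhedral confidence intervals often have infinite expected length, and Goeman and Solari (2022) showed that unconditional procedures can dominate conditional ones. For changepoints, Jewell et al. (2022), Chen et al. (2023), and Carrington and Fearnhead (2023) condition on less and demonstrate higher power in simulations. We know of no earlier bound on the total power along the path that covers all valid tests and arbitrary signal shapes.

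Section 2 fixes the notation and recalls the spacing test. Section 3 proves the upper bounds. Section 4 constructs the signals that attain the bounds of Theorem 1.

## 2 Preliminaries

We rescale so that $\sigma=1$ and observe
$$
y=\mu+\epsilon,\qquad \epsilon\sim N(0,I_n),\qquad n\ge3 .
$$
We write $1^n$ for the vector of ones, $1_I$ for the indicator of a set $I$, and $\bar y_I$ for the average of $y$ over $I$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Fused lasso and LARS

The fused lasso fit is
$$
\hat\mu(\lambda)=\operatorname*{argmin}_{m\in\mathbb R^n}\ \frac12\|y-m\|_2^2+\lambda\sum_{j=1}^{n-1}|m_{j+1}-m_j| .
$$
It is characterized by
$$
\hat\mu_t=y_t+\lambda(\gamma_t-\gamma_{t-1}),\qquad \gamma_0=\gamma_n=0,\qquad |\gamma_t|\le1, \tag{2.1}
$$
where $\gamma_t=\operatorname{sign}(\hat\mu_{t+1}-\hat\mu_t)$ whenever this difference is nonzero. A jump present at $\lambda$ is present at every smaller value (Höfling, 2010, Theorem 2). Since the path is continuous and $\hat\mu(0)=y$, a fitted jump at $j$ always has the sign of $y_{j+1}-y_j$.

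The path is the LARS path for the centered step functions. These are linearly independent, so ties and zero knots occur only on finitely many hyperplanes, which we discard. There are then $n-1$ knots $\lambda_1>\dots>\lambda_{n-1}>0$. We set $\lambda_0=\infty$ and $\lambda_n=0$. At $\lambda_k$, a changepoint $j_k$ enters with sign $s_k$ and splits a segment into a left part $I_L$ and a right part $I_R$. Let
$$
F_k=\bigl((j_1,s_1),\dots,(j_k,s_k)\bigr).
$$

By Sections 3.1–3.2 and Appendix C of Tasaka and Suzuki (2025),
$$
\lambda_k=\eta_k^\top y,\qquad
\eta_k=\frac{q_k}{d_k}\Bigl(\frac{1_{I_R}}{|I_R|}-\frac{1_{I_L}}{|I_L|}\Bigr),\qquad
q_k=\frac{|I_L||I_R|}{|I_L|+|I_R|}, \tag{2.2}
$$
where $d_k$ is determined by $F_k$, $d_1=s_1$, and $0<s_kd_k\le2$. Since $q_k\ge1/2$, we have
$$
\omega_k:=\|\eta_k\|_2^{-1}=|d_k|/\sqrt{q_k}\le3 .
$$
Define the standardized statistic and the standardized effect by
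$$
Z_k=\omega_k\lambda_k=s_k\sqrt{q_k}\,(\bar y_{I_R}-\bar y_{I_L}),\qquad \theta_k=\omega_k\eta_k^\top\mu .
$$
The vector $\eta_k$ sums to zero, and every earlier $\eta_l$ is constant on its support. Hence the vectors $\omega_k\eta_k$ form an orthonormal basis of $(1^n)^\perp$. It is an unbalanced Haar basis, as in Cho and Fryzlewicz (2011). For every realization of the path,
$$
\sum_{k=1}^{n-1}\theta_k^2=S^2,\qquad \sum_{k=1}^{n-1}Z_k^2=\|y-\bar y1^n\|_2^2 . \tag{2.3}
$$

Set $\zeta=3\sqrt{\log n}$. Let $\Omega$ be the event that $|u^\top\epsilon|\le\zeta$ for every unit vector $u$ proportional either to the indicator of an interval or to the contrast between the averages of two adjacent intervals. Up to sign there are at most $n^3$ such vectors, so
$$
\Pr(\Omega^c)\le n^3e^{-\zeta^2/2}=n^{-3/2}.
$$
On $\Omega$ we have $|Z_k-\theta_k|\le\zeta$ for all $k$.

### 2.2 Post-selection inference

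Up to a null set, each event $\{F_k=f\}$ is a convex polyhedron. Indeed, for fixed $f$, the first $k$ knots and the residuals at those knots are linear in $y$. The event requires that these knots be ordered and positive, and that each knot bound the absolute inactive correlations there (Tasaka and Suzuki, 2025, Section 4.2).

At step $k$ we test $\theta_k=0$ against $\theta_k>0$. A family $\phi=(\phi_1,\dots,\phi_{n-1})$ of measurable functions $\phi_k:\mathbb R^n\to[0,1]$ is *valid* at level $\alpha$ if
$$
\mathbb E_{\mu'}[\phi_k\mid F_k=f]\le\alpha\qquad\text{whenever }\eta_k(f)^\top\mu'=0, \tag{2.4}
$$
for every $k$ and every $f$ of positive probability. It is *exact* if (2.4) always holds with equality.

The *gain* of $\phi$ at $\mu$ is
$$
\Gamma(\phi,\mu)=\mathbb E_\mu\sum_{k=1}^{n-1}1\{\theta_k>0\}\,\bigl(\mathbb E_\mu[\phi_k\mid F_k]-\alpha\bigr)_+ .
$$
A rejection at step $k$ is *correct* if $\theta_k>0$. For every $K\le n-1$,
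$$
\mathbb E_\mu[\text{number of correct rejections in steps }1,\dots,K]\le\alpha K+\Gamma(\phi,\mu). \tag{2.5}
$$
The term $\alpha K$ is the expected number of rejections made by a rule that ignores the data.

### 2.3 Spacing test

Let $z_k$ be the component of $y$ orthogonal to $\eta_k$.

**Proposition 1** (Tasaka and Suzuki, 2025, Theorem 1 and its proof). *The pair $(F_k,z_k)$ determines $\lambda_{k-1}$, $\lambda_{k+1}$, and the next signed entry. Given $(F_k,z_k)$, the law of $Z_k$ is $N(\theta_k,1)$ truncated to $[\omega_k\lambda_{k+1},\omega_k\lambda_{k-1}]$.*

The assertion about the next entry holds because that entry is the maximizer among finitely many linear forms in $z_k$. The spacing $p$-value is
$$
T_k=\frac{\Phi(\omega_k\lambda_{k-1})-\Phi(\omega_k\lambda_k)}{\Phi(\omega_k\lambda_{k-1})-\Phi(\omega_k\lambda_{k+1})},
$$
and $\phi^{\rm sp}_k=1\{T_k\le\alpha\}$ is an exact family. Since $e^{t^2/2}\{1-\Phi(t)\}$ is decreasing,
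$$
T_k\le\frac{1-\Phi(\omega_k\lambda_k)}{1-\Phi(\omega_k\lambda_{k+1})}
\le\exp\Bigl\{-\frac{Z_k^2}{2}\Bigl(1-\frac{\lambda_{k+1}}{\lambda_k}\Bigr)\Bigr\}. \tag{2.6}
$$

## 3 Limits of PSI for the one-dimensional fused lasso

Throughout this section, $0<\alpha\le1/2$ and
$$
W_k=\lambda_{k-1}-\lambda_{k+1},\qquad a_k=\omega_k\theta_k=\eta_k^\top\mu/\|\eta_k\|_2^2 .
$$

### 3.1 One gap limits one test

Let $\mathcal C\subset\mathbb R^n$ be a convex set of positive volume. Let $v\ne0$, and suppose that $G=v^\top y$ is nonnegative on $\mathcal C$. In the next two lemmas, $\mathbb E$ denotes expectation under $\mu$ given $y\in\mathcal C$.

The first lemma is a standard comparison with the exponential law from reliability theory (Barlow and Proschan, 1975).

**Lemma 1.** *Let $g=\mathbb EG$ and $a\ge0$. Then*
$$
\mathbb EG^2\le2g^2,\qquad \min(1,ag)\le2\,\mathbb E\min(1,aG),
$$
*and $\mathbb Ee^{aG}\le(1-ag)^{-1}$ if $ag<1$.*

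A proof is given in Appendix A.

**Lemma 2.** *Let $a\in\mathbb R$, and let $\psi$ be a test with $\mathbb E_{\mu+av}[\psi\mid y\in\mathcal C]\le\alpha$. Then*
$$
\mathbb E\psi-\alpha\le2\,\mathbb E\min(1,|a|G). \tag{3.1}
$$
*If $a\le0$, then also*
$$
\mathbb E\psi-\alpha\le8\,\mathbb E\min\Bigl(1,\frac{|a|G}{\log(1/\alpha)}\Bigr). \tag{3.2}
$$

*Proof.* Write $\beta=\mathbb E\psi$ and $x=|a|\,\mathbb EG$. The likelihood ratio of $\mu+av$ to $\mu$ is proportional to $e^{aG}$, so the assumption reads
$$
\mathbb E[\psi e^{aG}]\le\alpha\,\mathbb Ee^{aG}.
$$
If $a>0$ and $x<1$, Lemma 1 gives $\beta\le\alpha/(1-x)$, and hence $\beta-\alpha\le\beta x\le x$. If $a\le0$, then $\mathbb E[\psi e^{-|a|G}]\le\alpha$, and hence
$$
\beta-\alpha\le\mathbb E[\psi(1-e^{-|a|G})]\le\mathbb E[\psi|a|G]\le x . \tag{3.3}
$$
In all cases $\beta-\alpha\le\min(1,x)$, and (3.1) follows from Lemma 1.

Now let $a\le0$ and $h=\log(1/\alpha)$. Splitting according to whether $|a|G\le h/2$ and using Markov's inequality gives
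$$
\beta\le e^{h/2}\alpha+2x/h=\sqrt\alpha+2x/h .
$$
If $x\ge h\sqrt\alpha$, then $\beta\le3x/h$. Otherwise $\beta\le3\sqrt\alpha$. In that case, the Cauchy–Schwarz inequality in (3.3) and Lemma 1 give
$$
\beta-\alpha\le\sqrt{2\beta}\,x\le\sqrt6\,e^{-h/4}x\le4x/h .
$$
Thus $\beta-\alpha\le4\min(1,x/h)$, and (3.2) follows from Lemma 1. ∎

We apply Lemma 2 by moving the effect at step $k$ onto a neighboring knot.

**Proposition 2.** *Let $2\le k\le n-1$. On $\{\theta_k>0\}$, every valid family satisfies*
$$
\mathbb E_\mu[\phi_k\mid F_k]-\alpha\le2\,\mathbb E_\mu[\min(1,a_kW_k)\mid F_k],
$$
*and every exact family satisfies*
$$
\mathbb E_\mu[\phi_k\mid F_k]-\alpha\le8\,\mathbb E_\mu\Bigl[\min\Bigl(1,\frac{a_kW_k}{\log(1/\alpha)}\Bigr)\Bigm|F_k\Bigr].
$$

*Proof.* For the first claim, take $\mathcal C=\{F_k=f\}$, $v=\eta_{k-1}-\eta_k$, and $a=a_k$. On $\mathcal C$ we have $G=\lambda_{k-1}-\lambda_k\in[0,W_k]$. Orthogonality gives $\eta_k^\top(\mu+av)=0$, so (3.1) applies.

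For the second claim, consider the null laws of $y$ given $F_k=f$. They form an exponential family with sufficient statistic $z_k$, and the natural parameter ranges over all of $\eta_k^\perp$. Such a statistic is complete (Lehmann and Romano, 2005, Theorem 4.3.1). Exactness therefore implies that $\phi_k$ has null expectation $\alpha$ given $(F_k,z_k)$. By Proposition 1, the same holds given $F_{k+1}$, for every null mean.

Now take $\mathcal C=\{F_{k+1}=f'\}$, $v=\eta_k-\eta_{k+1}$, and $a=-a_k$. When $k=n-1$, use $F_n=F_{n-1}$ and $\eta_n=0$. Then $G=\lambda_k-\lambda_{k+1}\in[0,W_k]$ and $\eta_k^\top(\mu+av)=0$. Apply (3.2) and average over the extensions $f'$ of $f$. ∎

### 3.2 The square-root bound

The next lemma is deterministic. It uses the fact that all the truncation intervals come from one decreasing sequence.

**Lemma 3.** *Suppose that $S\le n$ and that $\Omega$ occurs. Let $h\ge1/2$ and $B\ge1$. If $\tau_k\in[0,3n]$ and $b_k\ge0$ satisfy $\tau_k\lambda_k\le b_k+B$ for $2\le k\le n-1$, then*
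$$
\sum_{k=2}^{n-1}\min\Bigl(1,\frac{\tau_kW_k}{h}\Bigr)\le C\Bigl(\frac{\log n}{h}\sum_{k=2}^{n-1} b_k\Bigr)^{1/2}+CB\log n .
$$

*Proof.* We have $\lambda_1=\sqrt{q_1}\,Z_1\le\sqrt n\,(n+\zeta)/2\le n^2$.

The widths $W_k$ of the steps with $\lambda_{k-1}\le1/n$ sum to at most $2/n$, so these steps contribute at most $12$. At most two steps satisfy $\lambda_{k+1}<1/n<\lambda_{k-1}$.

All other steps have $\lambda_{k+1}\ge1/n$. For these, put $r_k=\log(\lambda_{k-1}/\lambda_{k+1})$. Telescoping gives $\sum r_k\le6\log n$, so at most $6\log n$ of them have $r_k>1$. When $r_k\le1$, we have $W_k=\lambda_{k+1}(e^{r_k}-1)\le2\lambda_kr_k$. Since $\min(1,t)\le\sqrt t$,
$$
\min\Bigl(1,\frac{\tau_kW_k}{h}\Bigr)\le\sqrt{\frac{2b_kr_k}{h}}+\frac{2Br_k}{h}.
$$
Summing and applying the Cauchy–Schwarz inequality proves the lemma. ∎

**Theorem 1** (The gain is at most a square root of the energy). *Let $S\le n$ and $0<\alpha\le1/2$.*

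*(a) Every valid family satisfies*
$$
\Gamma(\phi,\mu)\le C\bigl(S\sqrt{\log n}+\log^2n\bigr).
$$

*(b) Every exact family satisfies*
$$
\Gamma(\phi,\mu)\le C\Bigl(S\sqrt{\frac{\log n}{\log(1/\alpha)}}+\log^2n\Bigr).
$$

*Proof.* Take $h=1$ in (a) and $h=\log(1/\alpha)$ in (b), and put $\tau_k=\max(a_k,0)$. The first step contributes at most $1$ to the gain, so Proposition 2 gives
$$
\Gamma(\phi,\mu)\le1+8\,\mathbb E_\mu\sum_{k=2}^{n-1}\min(1,\tau_kW_k/h). \tag{3.4}
$$
The event $\Omega^c$ contributes at most $n\Pr(\Omega^c)\le1$ to the expectation. We always have $\tau_k\le3S\le3n$, and on $\Omega$,
$$
\tau_k\lambda_k\le|\theta_k|Z_k\le\theta_k^2+|\theta_k|\zeta\le2\theta_k^2+\zeta^2 .
$$
Apply Lemma 3 with $b_k=2\theta_k^2$ and $B=\zeta^2=9\log n$. By (2.3), $\sum b_k\le2S^2$. ∎

For $S>n$, the bound in (a) holds trivially because $\Gamma\le n$.

### 3.3 The spacing test is nearly optimal at each mean

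The quantity $\min(1,a_kW_k)$ also bounds the power of the spacing test from below.

**Theorem 2** (Only a constant factor is left at a fixed level). *Let $S\le n$ and $0<\alpha\le1/2$. Every valid family satisfies*
$$
\Gamma(\phi,\mu)\le\frac C\alpha\,\Gamma(\phi^{\rm sp},\mu)+C\log^2n .
$$

*Proof.* Start from (3.4) with $h=1$. On $\Omega$, the steps with $0<\theta_k<\zeta$ satisfy $a_k\lambda_k\le2\zeta^2$. By Lemma 3 with $b_k=0$, they contribute at most $C\log^2n$. On $\Omega$, every step with $\theta_k\ge\zeta$ satisfies
$$
\mathcal A_k=\{\theta_k\ge\zeta,\ \omega_k\lambda_{k+1}\le2\theta_k\},
$$
an event determined by $(F_k,z_k)$. Hence
$$
\Gamma(\phi,\mu)\le C\log^2n+8\,\mathbb E_\mu\sum_{k=2}^{n-1}1_{\mathcal A_k}\min(1,a_kW_k). \tag{3.5}
$$

Fix $(F_k,z_k)$ with $\theta_k>0$. Let $[t_0,t_1]$ be the truncation interval of $Z_k$, let $f_0$ be its null density, and let $t_\alpha$ be the upper $\alpha$-quantile of $f_0$. The conditional power of the spacing test is $Q_+/(Q_++Q_-)$, where
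$$
Q_+=\int_{t_\alpha}^{t_1}f_0(t)e^{\theta_k(t-t_\alpha)}dt\ge\alpha,\qquad
Q_-=\int_{t_0}^{t_\alpha}f_0(t)e^{\theta_k(t-t_\alpha)}dt\le1-\alpha .
$$
In particular, this power is at least $\alpha$.

Suppose in addition that $k\ge2$ and that $\mathcal A_k$ holds. Put $\Delta=\min(t_1-t_0,1/\theta_k)$, so that $\theta_k\Delta=\min(1,a_kW_k)$. The density $f_0$ is decreasing, and
$$
f_0(t_0+\Delta)/f_0(t_0)=e^{-t_0\Delta-\Delta^2/2}\ge e^{-3}.
$$
It follows that $f_0\le e^3/\Delta$. With $\delta=\Delta/(4e^3)$, the null mass below $t_\alpha-\delta$ is thus at least $1-\alpha-1/4\ge1/4$. Consequently
$$
Q_-\le1-\alpha-\varepsilon,\qquad \varepsilon:=\tfrac14\bigl(1-e^{-\theta_k\delta}\bigr)\ge c\min(1,a_kW_k).
$$
The conditional power is then at least $\alpha/(1-\varepsilon)\ge\alpha+\alpha\varepsilon$. Taking expectations and summing gives
$$
\Gamma(\phi^{\rm sp},\mu)\ge c\alpha\,\mathbb E_\mu\sum_{k=2}^{n-1}1_{\mathcal A_k}\min(1,a_kW_k).
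$$
Together with (3.5), this proves the theorem. ∎

### 3.4 Retesting at a later step

One may instead run the path for a prespecified number $K$ of steps and then test all $K$ changepoints. For $k\le K$, let $\xi_k^\top\mu$ be the average of $\mu$ over an interval starting at $j_k+1$ minus its average over an interval ending at $j_k$. The intervals may depend on $F_K$, and each must lie within one segment of the model at step $K$. This covers both the segment test and the spike test of Hyun et al. (2018).

**Theorem 3** (Retesting meets a similar limit). *Let $R=\max_t\mu_t-\min_t\mu_t$. Suppose that the tests $\psi_1,\dots,\psi_K$ satisfy $\mathbb E_{\mu'}[\psi_k\mid F_K=f]\le\alpha$ whenever $\xi_k(f)^\top\mu'=0$. Then*
$$
\mathbb E_\mu\sum_{k=1}^K\psi_k\le\alpha K+C(1+R)\sqrt n\,\log^{3/4}n .
$$

*Proof.* The bound is trivial if $R>\sqrt n$, so assume $R\le\sqrt n$. Then $S\le R\sqrt n\le n$.

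Let $2\le k\le K$. The intervals defining $\xi_k$ lie within the sets $I_L$ and $I_R$ of step $k$. By (2.2), $\xi_k^\top\eta_k=1/d_k$ and $\xi_k^\top\eta_{k-1}=0$. Take
$$
\mathcal C=\{F_K=f\},\qquad v=\eta_{k-1}-\eta_k,\qquad a=d_k\,\xi_k^\top\mu .
$$
Then $\xi_k^\top(\mu+av)=0$ and $|a|\le R|d_k|$. By (3.1),
$$
\mathbb E_\mu\sum_{k=1}^K\psi_k\le\alpha K+1+2\,\mathbb E_\mu\sum_{k=2}^{n-1}\min(1,R|d_k|W_k).
$$

The event $\Omega^c$ contributes at most $1$ to the last expectation. On $\Omega$, apply Lemma 3 with $h=B=1$, $\tau_k=R|d_k|$, and $b_k=\tau_k\lambda_k=R\sqrt{q_k}\,Z_k$.

A position can lie in the smaller part of a split at most $\log_2n$ times. Since $q_k\le\min(|I_L|,|I_R|)$, we obtain $\sum q_k\le n\log_2n$. By (2.3), $\mathbb E_\mu\sum Z_k^2\le(1+R^2)n$. The Cauchy–Schwarz and Jensen inequalities now give
$$
\mathbb E_\mu\Bigl(\sum_kb_k\Bigr)^{1/2}\le(1+R)\sqrt n\,(\log_2n)^{1/4},
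$$
which proves the theorem. ∎

## 4 An example with many changepoints

The proof of Lemma 3 indicates what an extremal signal should look like. It should spend comparable energy on many changepoints, and its knots should be spread evenly over order $\log n$ dyadic scales. A sawtooth with teeth of varying width has both properties.

### 4.1 The path of a sawtooth

A *tooth* of half-length $w\ge2$ is a block of $2w$ consecutive positions. Its two halves are its *ramps*. Number the positions of a ramp $i=1,\dots,w$, starting from the outer end of the tooth. Each ramp has its own parameter $U\in[1,2]$. The mean at position $i$ is
$$
-A(8-Ui/w)\ \text{ on the left ramp},\qquad A(8-Ui/w)\ \text{ on the right ramp}.
$$
Thus $\mu$ is strictly increasing along a tooth, and its absolute value lies in $[6A,8A]$.

A *sawtooth* fills positions $1,\dots,N$ with teeth of a common amplitude $A$ and is zero afterwards. We require the half-lengths of adjacent teeth to differ by a factor of at most two. A tooth is *interior* if it is neither the first nor the last. Every sawtooth has $S\le8A\sqrt N$.

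**Lemma 4.** *Suppose that $A\ge4\zeta w$ for every tooth and that $\Omega$ occurs. Take a ramp of an interior tooth and $1\le i<w$, and put $m_i=Ai(i+1)/(4w)$. The changepoint between positions $i$ and $i+1$ enters at a knot*
$$
x_i=Um_i+e_i\in[m_i/2,\ 5m_i/2],
$$
*where $e_i$ depends on $\epsilon$ but not on the ramp parameters. At its entry step $k$, we have $\theta_k>0$ and $Z_k\ge Ai/(4w)$. For $i\ge2$, we also have $x_i-x_{i-1}\ge2x_i/(5w)$.*

**Lemma 5.** *There is an event $\Omega'\subset\Omega$, depending only on $\epsilon$ and with $\Pr(\Omega')\ge1-3/n$, on which the following holds. If $\mu_t=0$ for all $t>N$, then for every $\lambda>0$ the fit $\hat\mu(\lambda)$ has at most*
$$
C\bigl(1+n\zeta^2/\lambda^2\bigr)\log n
$$
*jumps at locations $j\ge N$.*

The proofs are in Appendices B and C.

### 4.2 The spacing test attains the bound

**Theorem 4** (The square-root bound is attained). *There are absolute constants $c>0$ and $n_0$ with the following property. If*
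$$
n\ge n_0,\qquad n^{9/20}\le S_0\le n/\sqrt{\log n},\qquad n^{-2}\le\alpha\le1/2,
$$
*then some mean with $S\le S_0$ satisfies*
$$
\Gamma(\phi^{\rm sp},\mu)\ge c\,S_0\sqrt{\frac{\log n}{\log(1/\alpha)}} .
$$

*Proof.* All asymptotic statements below are uniform in $S_0$ and $\alpha$.

*Choice of the signal.* Put $h=\log(1/\alpha)$ and $J=\lfloor\frac1{10}\log_2n\rfloor$. Let $N$ be the largest multiple of $J2^{2J+1}$ not exceeding $10^{-5}S_0\sqrt{J/h}$, and set
$$
A=\frac{S_0}{8\sqrt N},\qquad \kappa=\frac{3200\,h}{A^2}.
$$
For large $n$,
$$
N\sim10^{-5}S_0\sqrt{J/h},\qquad cn^{9/20}\le N\le\frac n2,\qquad A^2\ge\frac{c\,n^{9/20}}{\sqrt{\log n}}, \tag{4.1}
$$
and
$$
\frac{\kappa N}{J}=\frac{204800\,hN^2}{JS_0^2}\le\frac1{550}. \tag{4.2}
$$
For each $w=2^{J+1},\dots,2^{2J}$ in turn, fill $N/J$ positions with teeth of half-length $w$. These half-lengths lie in $[n^{1/10},n^{1/5}]$. By (4.1) and (4.2), for large $n$ all of them satisfy $A\ge4\zeta w$ and $\kappa<2/(5w)$.

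Draw the ramp parameters independently and uniformly from $[1,2]$, independently of $\epsilon$. Every resulting mean has $S\le S_0$. Fix $\epsilon\in\Omega'$.

*Targets.* Call the knots described in Lemma 4 *regular*. Call a regular knot a *target* if $i\ge w/10$. There are at least $0.9N-o(N)$ targets, and each has $Z_k\ge A/40$. By (2.6), a target $x$ gives a correct rejection if its window $[(1-\kappa)x,x)$ contains no knot.

*Regular knots in a window.* Fix a target $x$ by conditioning on the parameter of its ramp. By the last assertion of Lemma 4, no regular knot of that ramp lies in the window.

Let $x'=U'm'+e'$ be a regular knot of another ramp. Since $x'\in[m'/2,5m'/2]$ and $\kappa\le1/2$, it can lie in the window only if
$$
x/5\le m'\le2x. \tag{4.3}
$$
In that case it does so with probability at most $\kappa x/m'\le5\kappa$.

We next count the knots satisfying (4.3). In a ramp of length $w'$ we have $m'<Aw'/4$, so (4.3) requires $w'>4x/(5A)$. It also requires the index $i'$ to be at most $w'\sqrt{8x/(Aw')}$. Each half-length occupies $N/J$ positions, so the count is at most
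$$
\frac NJ\sum_{\substack{w'>4x/(5A)\\ w'\text{ dyadic}}}\sqrt{\frac{8x}{Aw'}}\le\frac NJ\cdot\frac{\sqrt{10}}{1-2^{-1/2}}\le\frac{11N}{J}.
$$
By (4.2), the window contains a regular knot with probability at most $55\kappa N/J\le1/10$. On average, at least $0.81N-o(N)$ targets therefore have no regular knot in their windows.

*The other knots.* A target is at least $Aw/800$, so all windows lie above $\lambda_*=An^{1/10}/2000$. The knots above $\lambda_*$ that are not regular come from three sources.

- The centers and ends of the teeth give at most $Nn^{-1/10}$.
- The first and last teeth give at most $4n^{1/5}$.
- The flat part gives at most $Cn^{7/20}\log^{5/2}n$, by Lemma 5 and (4.1).

Their total number is $o(N)$. If a window contains no regular knot and its target is not rejected, then the knot immediately after that target is one of these. Different targets have different next knots, so this affects only $o(N)$ targets.

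*Conclusion.* There are at most $N+o(N)$ knots above $\lambda_*$, so all targets occur in the first $K=\lfloor1.1N\rfloor$ steps. Average over $\epsilon$ and the ramp parameters. For large $n$, the expected number of correct rejections in these steps is at least $0.8N$. The same lower bound therefore holds for some fixed choice of the parameters. For that mean, (2.5) gives
$$
\Gamma(\phi^{\rm sp},\mu)\ge0.8N-1.1\alpha N\ge N/4 .
$$
The theorem follows from (4.1). ∎

### 4.3 Comparison with an unconditional rule

**Corollary 1.** *Fix $\rho>0$ and $\alpha_0\in(0,1)$. Consider the means with $S\le\rho\sqrt n$, and use the Bonferroni level $\alpha=\alpha_0/n$. The following hold for all large $n$.*

*(a) For the spacing test, the supremum over these means of the expected number of correct rejections lies between $c\rho\sqrt n$ and $C\rho\sqrt n$. The upper bound holds for every exact family.*

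*(b) For every valid family, this supremum is at most $C\rho\sqrt{n\log n}$.*

*(c) At every mean, the rule that rejects when $Z_k>\zeta$ makes an incorrect rejection with probability at most $n^{-3/2}$. For some mean with $S\le\rho\sqrt n$, its expected number of correct rejections is at least $c\rho^2n/\log n$.*

*Proof.* The expected number of correct rejections lies between $\Gamma$ and $\Gamma+\alpha_0$. Parts (a) and (b) thus follow from Theorems 1 and 4.

On $\Omega$, the inequality $Z_k>\zeta$ implies $\theta_k>0$. This proves the first assertion of (c). For the second, take a sawtooth with $w=2$, $U=1$, $A=9\zeta$, and $\lfloor\rho^2n/(256A^2)\rfloor$ teeth. Then $S\le\rho\sqrt n$. By Lemma 4, on $\Omega$ each interior tooth gives two steps with $Z_k\ge A/8>\zeta$. ∎

The rule in (c) is a simple simultaneous procedure in the spirit of Berk et al. (2013); see Jia et al. (2024) for such thresholds in changepoint problems. It uses the same path and tests the same hypotheses as the families in (a) and (b). The difference between order $\sqrt n$ and order $n/\log n$ is therefore a cost of the conditional guarantee.

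## 5 Concluding remarks

The identity between the truncation limits and the neighboring knots also controls the power available along the path. For independent Gaussian errors with known variance and $S\le n$, the three-knot formula cannot be substantially improved under the conditioning of Tasaka and Suzuki (2025). At a fixed level, its total excess power is within a constant factor of the best possible, apart from an additive $O(\log^2n)$ term. That best possible value is at most the square root of the signal energy, up to logarithmic terms.

The bounds do not apply to tests that give up conditioning on the order of entry, such as that of Chen et al. (2023). They show that some such weakening of the guarantee is necessary to exceed the square-root limit on this path.

Three points remain open. The factor $1/\sqrt{\log(1/\alpha)}$ is proved here only for exact families, so our bounds leave conservative tests a possible advantage of order $\sqrt{\log n}$ at the Bonferroni level. Theorem 4 requires $S_0\ge n^{9/20}$ and uses signals of growing amplitude, so it does not give the sharp order for weaker or uniformly bounded signals. Finally, we have no matching lower bound for Theorem 3.

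## Appendix

### A Proof of Lemma 1

A Gaussian density restricted to a convex set is log-concave, and marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $Q(t)=\Pr(G>t\mid y\in\mathcal C)$ is log-concave. Since $Q(0)=1$, it follows that $Q(t+t')\le Q(t)Q(t')$ for $t,t'\ge0$.

Let $H(t)=\mathbb E(G-t)_+=\int_t^\infty Q$. Integrating the last inequality over $t'$ gives $H(t)\le gQ(t)=-gH'(t)$. As $H(0)=g$, we obtain
$$
H(t)\le ge^{-t/g}.
$$
Therefore $\mathbb EG^2=2\int_0^\infty H\le2g^2$. For $ag<1$,
$$
\mathbb Ee^{aG}=1+ag+a^2\int_0^\infty e^{at}H(t)\,dt\le1+ag+\frac{a^2g^2}{1-ag}=\frac1{1-ag}.
$$
Finally, with $x=ag>0$,
$$
\mathbb E\min(1,aG)=a\{g-H(1/a)\}\ge x(1-e^{-1/x})\ge\frac{x}{1+x}\ge\frac12\min(1,x).
$$
The case $a=0$ is trivial. ∎

### B Proof of Lemma 4

Let $Y_i$ be the absolute value of the observation at position $i$ of a ramp. On $\Omega$, each error is at most $\zeta\le A/(4w)$ in absolute value. Thus $y$ has the sign of $\mu$ on the teeth, and
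$$
Y_i\ge5A,\qquad \frac{A}{2w}\le Y_i-Y_{i+1}\le\frac{5A}{2w}. \tag{B.1}
$$
In particular, $y$ is increasing along each tooth. By Section 2.1, the fit is nondecreasing along each tooth for every $\lambda$.

Fix an interior tooth of half-length $w$, and let $0<\lambda\le Aw$. Each ramp of this tooth or of its two neighbors has length at least $w/2$. By (2.1), the averages of $\hat\mu$ and $y$ over such a ramp differ by at most $2\lambda/(w/2)\le4A$. The average fit is therefore negative on the left ramps and positive on the right ramps. By monotonicity, each of these three teeth starts with a negative fitted value and ends with a positive one. The fit thus jumps down at both ends of our tooth, and $\gamma=-1$ there.

With these boundary values, the restriction of (2.1) to the tooth is the optimality condition of a strictly convex problem. We exhibit its solution. On each ramp, define $\ell$ by
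$$
\sum_{i=1}^w(Y_i-\ell)_+=2\lambda .
$$
Then $\ell\ge5A-2\lambda/w>0$. Give position $i$ the sign of $y$ and the absolute value $\min(Y_i,\ell)$. The corresponding $\gamma$ rises from $-1$ to $1$ across the clipped part of the left ramp, stays at $1$, and falls to $-1$ across the clipped part of the right ramp. All jumps inside the tooth are upward and occur where $\gamma=1$. Hence (2.1) holds, and this vector is the fit.

The jump between positions $i$ and $i+1$ is present exactly when $\ell>Y_{i+1}$, that is, when
$$
\lambda<x_i:=\frac12\sum_{l=1}^i(Y_l-Y_{i+1})=\frac12\sum_{l=1}^il\,(Y_l-Y_{l+1}).
$$
The last expression equals $Um_i$ plus a linear function of $\epsilon$. By (B.1), it lies in $[m_i/2,5m_i/2]$. In particular $x_i<Aw$, so $x_i$ is the knot of this changepoint. For $i\ge2$, (B.1) also gives
$$
x_i-x_{i-1}\ge\frac{Ai}{4w}=\frac{m_i}{i+1}\ge\frac{2x_i}{5w}.
$$

Just below $x_i$, the two segments adjacent to the changepoint are $\{1,\dots,i\}$ and $\{i+1\}$. This includes the case $i+1=w$, because the fit changes sign at the center of the tooth. Hence
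$$
Z_k=\sqrt{\frac{i}{i+1}}\cdot\frac{2x_i}{i}\ge\frac{m_i}{\sqrt{i(i+1)}}\ge\frac{Ai}{4w}.
$$
The entry sign is positive and $\mu$ is strictly increasing along the tooth, so $\theta_k>0$. ∎

### C Proof of Lemma 5

For $m$ independent standard normal variables, let $D_m$ be the number of distinct values in their isotonic regression. Equivalently, $D_m$ is the number of faces of the convex minorant of their partial sums. By Sparre Andersen (1954), $D_m$ is distributed as a sum of independent Bernoulli variables with means $1,1/2,\dots,1/m$. Thus $\mathbb E\,2^{D_m}=m+1$.

Let $\Omega'$ be the intersection of $\Omega$ with the event that, on every interval, the increasing and the decreasing isotonic regressions of $\epsilon$ both take at most $4\log_2n$ values. Markov's inequality and a union bound give
$$
\Pr(\Omega'^c)\le n^{-3/2}+n(n+1)\cdot\frac{n+1}{n^4}\le\frac3n .
$$

Work on $\Omega'$, and group the jumps at locations $j\ge N$ into maximal runs of equal sign. We bound the size of each run and then the number of runs.

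Consider a run of upward jumps with first location $j$ and last location $j'>j$. The fit is nondecreasing on $(j,j']$, and $y=\epsilon$ there. By (2.1),
$$
\sum_{i=j+1}^t(\epsilon_i-\hat\mu_i)=\lambda(1-\gamma_t)\ge0\qquad(j<t\le j'),
$$
with equality at each jump, including $j'$. These conditions characterize the isotonic regression of $\epsilon$ on $(j,j']$. The run therefore has at most $1+4\log_2n$ jumps. Downward runs are treated in the same way.

Between two consecutive runs lies a constant piece $I$ of the fit. By (2.1), it is either a local maximum with value $\bar\epsilon_I-2\lambda/|I|$ or a local minimum with value $\bar\epsilon_I+2\lambda/|I|$. Call $I$ short if $|I|<4\lambda^2/\zeta^2$. Since $|\bar\epsilon_I|\le\zeta/\sqrt{|I|}$ on $\Omega$, a short maximum has a negative value and a short minimum has a positive value. A maximum lies above its neighboring minima, so two consecutive such pieces cannot both be short.

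At most $n\zeta^2/(4\lambda^2)$ pieces are not short. The number of runs is thus at most $2+n\zeta^2/(2\lambda^2)$. Multiplying by the bound on the size of a run proves the lemma. ∎
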